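# Composing Dependence between Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dependence measures for events are proper in the sense of Pohle, Dimitriadis and Wermuth, and propriety does not choose among them. Each extends to random variables by maximizing over all dichotomizations. We ask when this extension has a *composition rule*: its value for two independent pairs of finite-valued variables, observed jointly, is determined by its values for the two pairs. We prove that, up to monotone rescaling, exactly two continuous proper measures have such a rule. They are tetrachoric correlation, which composes by taking the maximum, and Cole's coefficient, whose distance from 1 is multiplicative. Dropping attainability and normalization adds exactly one more measure. Moreover, up to rescaling, tetrachoric correlation is the only continuous proper measure whose extension is not increased by independent replication. This derives Pearson's coefficient without assuming latent normality. Its extension satisfies Rényi's postulates for arbitrary random variables and equals 1 under perfect dependence for all non-degenerate marginals. The key step shows that a closed constraint on $2\times2$ tables which survives replication is equivalent to a Gaussian one.

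## 1 Introduction

How to quantify the dependence between two events has been disputed since Pearson (1900) proposed tetrachoric correlation and Yule (1912) objected to the latent normal distribution behind it; see Ekström (2011) for the history. Pohle, Dimitriadis and Wermuth (2024) approach the question axiomatically. Their notion of a proper measure excludes the phi coefficient. It admits Yule's $Q$, Cole's coefficient, tetrachoric correlation and infinitely many other measures, which rank contingency tables differently. They leave open how to pass to arbitrary random variables and which axioms to impose there.

We show that the passage to random variables also narrows the choice for events. If the strongest dependence between events is to behave predictably when independent experiments are combined, only two continuous proper measures remain, up to rescaling. If repeating an experiment is not to strengthen dependence, only Pearson's remains.

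### 1.1 Motivating Example

Table 1 shows the smallpox data of Yule (1912), with the values reported by Pohle et al. (2024).

| | recovery | death |
|---|---|---|
| vaccinated | 197 | 2 |
| unvaccinated | 139 | 19 |

*Table 1: Yule's $Q$ is 0.86, Cole's $C$ is 0.83 and tetrachoric correlation is 0.61.*

Draw two patients independently from this distribution and consider the events "both were vaccinated" and "both died". The link between vaccination and survival has not changed, yet these events have $|Q|=0.96$ and $|C|=0.97$. With more patients, both measures can be pushed arbitrarily close to 1. The same happens for every dependent table, however weak its dependence.

For Cole's coefficient the increase follows a formula, since $1-0.97\approx(1-0.83)^2$. We will see that no such formula exists for $Q$. Tetrachoric correlation does not increase at all. For any number of patients, no statement about their vaccinations has a larger tetrachoric correlation with a statement about their outcomes than the original table has.

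### 1.2 Plan of the Paper

Section 2 recalls the axioms for events and extends a measure to random variables by maximizing over dichotomizations. Section 3 introduces composition rules and replication invariance.

Section 4 contains the main results. Theorem 4.2 classifies the measures with a composition rule, assuming continuity and a subset of the propriety axioms. Under the same assumptions, Theorem 4.3 characterizes tetrachoric correlation by replication invariance. Theorem 4.4 is a version for arbitrary closed sets of tables.

Section 5 applies the classification to the phi coefficient, the odds ratio and classical mixing coefficients. Section 6 concludes. All proofs are in the Appendix.

### 1.3 Literature

Earlier characterizations for $2\times2$ tables prescribe an invariance or a functional form. Invariance under rescaling rows and columns leads to functions of the odds ratio (Edwards, 1963). Linearity in the joint probability, together with attainability, leads to the normalization used by Cole (1949); see Warrens (2008). Our standing assumptions are close to those of Hasenclever and Scholz (2013). Wermuth (2025) extends propriety to nominal variables and constructs measures by maximizing over orderings of the categories.

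Several composition rules are classical. Maximal correlation, the measure favored by the postulates of Rényi (1959), composes by taking the maximum (Csáki and Fischer, 1963; Witsenhausen, 1975). This property is called tensorization in information theory (Beigi and Gohari, 2015). Maximal correlation is a supremum over functions, however, and on binary variables it reduces to the modulus of the improper phi coefficient. The mixing coefficients $\psi'$ and $\psi^*$ are suprema or infima over events and are multiplicative (Bradley, 2005, Theorem 5.1). Two of our three rules are restatements of this fact. Our contribution is the converse, that the list is complete. We know of no earlier classification of this kind.

We rely on the inequality of Borell (1985) and on its equality cases, due to Mossel and Neeman (2015). The rule for tetrachoric correlation follows quickly from Borell's inequality, in analogy with the product theorem of Barthe and Maurey (2000) for Gaussian isoperimetry. The use of thresholded sums to produce Gaussian tables goes back to Witsenhausen (1975). Bobkov and Houdré (1999) characterize Gaussian measures by the extremality of half-spaces in products, which is related in spirit to Theorem 4.4. Their starting point is a distribution with prescribed extremal sets, whereas we start from a constraint on probabilities alone.

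## 2 Dependence Concepts for Events and Random Variables

### 2.1 Setup

The *table* of two events $A,B$ with probabilities in $(0,1)$ is $(p,q,r)=(\mathbb P(A),\mathbb P(B),\mathbb P(A\cap B))$. The set of tables is
$$\mathcal D=\{(p,q,r):0<p,q<1,\ \max(0,p+q-1)\le r\le\min(p,q)\}.$$
Topological notions are relative to $\mathcal D$. The events are perfectly positively (negatively) dependent if $r$ equals its upper (lower) bound. The covariance $\sigma=r-pq$ ranges over $[-m^-,m^+]$, where
$$m^+=\min\{p(1-q),(1-p)q\},\qquad m^-=\min\{pq,(1-p)(1-q)\}.$$

A dependence measure is a map $\delta:\mathcal D\to\mathbb R$. We also write $\delta(A,B)$ for its value at the table of $A$ and $B$. The labels below follow Pohle et al. (2024).

**Definition 2.1 (Regular and Proper Measures).** A dependence measure is *regular* if it is continuous and satisfies:

- (B) *Independence:* $\delta(A,B)=0$ if and only if $A$ and $B$ are independent.
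- (D) *Monotonicity:* $\delta(p,q,r)$ is strictly increasing in $r$.
- (E′) *Sign reversal:* $\delta(\overline A,B)=\delta(A,\overline B)=-\delta(A,B)$.

It is *proper* if it satisfies (B), (D), (E′), is symmetric in $A$ and $B$, and satisfies:

- (A) *Normalization:* $|\delta|\le1$.
- (C) *Attainability:* $\delta=1$ $(-1)$ exactly under perfect positive (negative) dependence.

Every continuous proper measure is thus regular. We call $\delta$ a *rescaling* of $\delta_0$ if $\delta=h\circ\delta_0$ for a continuous, odd, strictly increasing function $h$ on the range of $\delta_0$. Rescaling does not change how tables are ranked.

### 2.2 The Maximal Extension

A *pair* $S=(X,Y)$ consists of two random variables with values in arbitrary measurable spaces, each generating at least one event with probability in $(0,1)$. It is *finite* if both variables take finitely many values. Let $\mathcal T(S)$ be the set of tables of events $A\in\sigma(X)$ and $B\in\sigma(Y)$ with probabilities in $(0,1)$. We identify a table with the corresponding pair of indicators.

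**Definition 2.2 (Maximal Extension).** The maximal extension of a regular measure $\delta$ is
$$\delta^*(S)=\sup_{T\in\mathcal T(S)}\delta(T)=\sup_{T\in\mathcal T(S)}|\delta(T)|.$$

For a table, $\delta^*(T)=|\delta(T)|$. Among all extensions of $|\delta|$ that cannot be increased by pooling categories, $\delta^*$ is the smallest. The mixing coefficients $\alpha$, $\varphi$ and $\psi$ are built in this way.

## 3 Desirable Properties under Independent Repetition

For pairs $S_1=(X_1,Y_1)$ and $S_2=(X_2,Y_2)$, realized independently of each other, write
$$S_1\otimes S_2=\big((X_1,X_2),(Y_1,Y_2)\big).$$
The product of $n$ independent copies of $S$ is $S^{\otimes n}$.

All dependence in $S_1\otimes S_2$ comes from the two factors. It is therefore natural to ask that their strengths of dependence determine that of the product.

**Definition 3.1 (Composition Rule).** A regular measure $\delta$ has a composition rule if there is a function $F$ such that
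$$\delta^*(S_1\otimes S_2)=F\big(\delta^*(S_1),\delta^*(S_2)\big)$$
for all finite pairs $S_1,S_2$.

Nothing is assumed about $F$. The second property requires that a sample show the same strength of dependence as a single observation.

**Definition 3.2 (Replication Invariance).** A regular measure $\delta$ is replication invariant if $\delta^*(S\otimes S)=\delta^*(S)$ for all finite pairs $S$.

Both properties are preserved by rescaling. Neither refers to a distributional model.

## 4 Measures with a Composition Rule

### 4.1 Three Measures

Let $N_\rho$ be a bivariate normal pair with standard marginals and correlation $\rho$. Let $\Gamma_\rho(p,q)$ be its distribution function at $(\Phi^{-1}(p),\Phi^{-1}(q))$. As $\rho$ runs through $[-1,1]$, this value increases continuously and strictly from the lower to the upper bound for $r$. *Tetrachoric correlation* $TC$ is defined by
$$r=\Gamma_{TC(p,q,r)}(p,q).$$
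*Cole's coefficient* $C$, and the measure $L$ obtained by exchanging its two normalizations, are
$$C=\begin{cases}\sigma/m^+,&\sigma\ge0,\\ \sigma/m^-,&\sigma<0,\end{cases}\qquad\qquad L=\begin{cases}\sigma/m^-,&\sigma\ge0,\\ \sigma/m^+,&\sigma<0.\end{cases}$$

All three measures are regular, and $TC$ and $C$ are proper (Pohle et al., 2024). Under perfect positive dependence $L$ equals $m^+/m^-$, which varies with the marginals. Hence no rescaling of $L$ is attainable.

**Proposition 4.1.** *For all pairs $S_1,S_2$, finite or not,*
$$\begin{aligned}
TC^*(S_1\otimes S_2)&=\max\{TC^*(S_1),TC^*(S_2)\},\\
1-C^*(S_1\otimes S_2)&=(1-C^*(S_1))(1-C^*(S_2)),\\
1+L^*(S_1\otimes S_2)&=(1+L^*(S_1))(1+L^*(S_2)).
\end{aligned}$$

### 4.2 Classification

Our main result is that there are no other examples.

**Theorem 4.2 (Classification).** *A regular measure has a composition rule if and only if it is a rescaling of $TC$, $C$ or $L$. In particular, a continuous proper measure has a composition rule if and only if it is a rescaling of tetrachoric correlation or of Cole's coefficient.*

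The proof shows that two equally strong factors either never or always produce a stronger product, apart from the extreme levels. The first case leads to $TC$. In the second case, every dependent table without empty cells has a cell that can be made rarer without changing $|\delta|$. This forces $|\delta|$ to depend only on the smallest, or only on the largest, ratio of a cell probability to its value under independence. These two possibilities are $C$ and $L$.

### 4.3 Tetrachoric Correlation without Latent Normality

Tetrachoric correlation is singled out by each of several requirements, and no composition rule needs to be assumed.

**Theorem 4.3 (Replication).** *For a regular measure $\delta$, the following are equivalent.*

1. *$\delta$ is a rescaling of $TC$.*
2. *$\delta^*(S_1\otimes S_2)=\max\{\delta^*(S_1),\delta^*(S_2)\}$ for all pairs.*
3. *$\delta$ is replication invariant.*
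4. *$\delta^*(X_1+X_2,Y_1+Y_2)\le\delta^*(X,Y)$ for every finite real-valued pair $(X,Y)$ with independent copies $(X_1,Y_1),(X_2,Y_2)$.*
5. *$\delta^*(X,Y)\ge\delta^*(N_\rho)$ for every finite real-valued pair with correlation $\rho$.*

Statement 4 only asks that adding two independent observations does not create dependence. Attainability is not assumed in the theorem. Up to scale, it is a consequence.

The same phenomenon occurs without any dependence measure.

**Theorem 4.4 (Gaussian Rigidity).** *Let $K\subseteq\mathcal D$ be closed, and let $\mathcal S$ be the class of finite pairs with $\mathcal T(S)\subseteq K$. Suppose that $\mathcal S$ is nonempty. Then $S\otimes S\in\mathcal S$ for all $S\in\mathcal S$ if and only if there is $\rho\in[0,1]$ such that $\mathcal S$ consists exactly of the finite pairs satisfying*
$$\Gamma_{-\rho}(\mathbb P(A),\mathbb P(B))\le\mathbb P(A\cap B)\le\Gamma_\rho(\mathbb P(A),\mathbb P(B))$$
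*for all $A\in\sigma(X)$ and $B\in\sigma(Y)$ with probabilities in $(0,1)$.*

The central limit theorem explains why such a class must allow Gaussian tables. The difficulty is to show that it allows nothing more. Lemma A.4 does this by turning slack at a single choice of marginals into a pair with strictly larger correlation.

The resulting measure has the properties usually sought for general random variables.

**Proposition 4.5.** *The measure $TC^*$ is defined for all pairs, is symmetric and takes values in $[0,1]$. Moreover:*

1. *It vanishes exactly under independence.*
2. *It does not increase under measurable transformations of $X$ and $Y$.*
3. *It equals 1 if one variable is a measurable function of the other, or if $X$ and $Y$ are real-valued and comonotonic or countermonotonic.*
4. *$TC^*(N_\rho)=|\rho|$.*
5. *It is at least as large as the maximal correlation.*

In particular, $TC^*$ satisfies the postulates of Rényi (1959). Unlike maximal correlation, it is attainable for all non-degenerate marginals. Rényi's normalization on normal pairs also removes the freedom left by Theorem 4.2.

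**Corollary 4.6.** *Tetrachoric correlation is the only regular measure that has a composition rule and satisfies $\delta^*(N_\rho)=|\rho|$ for all $\rho$.*

Under the maximum rule, the maximal extension can itself be derived from an ordering axiom.

**Corollary 4.7.** *Let $\Delta$ be a real function of finite pairs that agrees on tables with $|\delta|$ for a regular $\delta$. Suppose that $\Delta(S')\le\Delta(S)$ whenever $\mathcal T(S')\subseteq\mathcal T(S)$, and that $\Delta(S_1\otimes S_2)=\max\{\Delta(S_1),\Delta(S_2)\}$. Then $\Delta$ is a strictly increasing function of $TC^*$.*

## 5 Measures without a Composition Rule

Yule's $Q$ equals $(OR-1)/(OR+1)$, where $OR=r(1-p-q+r)/((p-r)(q-r))$ is the odds ratio.

**Corollary 5.1.** *No regular measure of the form $\sigma/n(p,q)$ has a composition rule. Neither does any regular measure that is a function of the odds ratio.*

The first statement covers the covariance and the phi coefficient. It also covers the mixing coefficients $\alpha$, $\varphi$ and $\psi$, for which $n(p,q)$ is $1$, $\min(p,1-p)$ and $\min(p,1-p)\min(q,1-q)$, respectively. The second covers Yule's $Q$ and $Y$. Thus, for regular measures, Edwards's invariance to the marginals is incompatible with a composition rule.

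The behavior seen in Section 1.1 is universal.

**Corollary 5.2.** *If $S$ is any pair whose components are not independent, then $Q^*(S^{\otimes n})\to1$ and $C^*(S^{\otimes n})\to1$, whereas $TC^*(S^{\otimes n})=TC^*(S)$ for all $n$.*

## 6 Conclusion

Each of the three main proper measures of Pohle et al. (2024) now corresponds to its own principle, up to rescaling and within the continuous proper measures. Yule's $Q$ is invariant under selection of rows and columns. Tetrachoric correlation is invariant under replication. Cole's coefficient is the only one whose dependence accumulates according to a composition rule. The normal distribution in Pearson's definition need not be read as a model for the data, since replication invariance forces it.

The results have limits. We add continuity to the propriety axioms, and the classification concerns the maximal extension. Other extensions can compose as well: for tables without empty cells, the largest log odds ratio over $2\times2$ subtables is additive. Furthermore, $TC^*$ is undirected and equals 1 for every contingency table with an empty cell. This is unavoidable for a normalized extension of a proper measure that does not increase under pooling. We have not treated statistical inference for $TC^*$.

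## Appendix A: Proofs

Section A.1 proves the results of the main text, with Theorem 4.3 before Theorem 4.2. It uses the lemmas of Section A.2, which do not depend on it. We need the following notation.

Let $\mathcal D_\rho=\{T\in\mathcal D:|TC(T)|\le\rho\}$. Let $U_s$ be the table with $p=q=1/2$ and $TC=s$. A set of tables is *complement invariant* if it is preserved when either event is replaced by its complement.

A finite pair is *full* if every combination of possible values of $X$ and $Y$ has positive probability. Products of full pairs are full, and so are all tables of a full pair.

A *garbling* of $(A,B)$ is a table $(A',B')$ obtained by two independent randomizations. The event $A'$ occurs with conditional probability $\alpha_1$ on $A$ and $\alpha_0$ on $\overline A$. The event $B'$ occurs with conditional probability $\beta_1$ on $B$ and $\beta_0$ on $\overline B$. Then
$$p'=\alpha_0+(\alpha_1-\alpha_0)p,\qquad q'=\beta_0+(\beta_1-\beta_0)q,\qquad \sigma'=(\alpha_1-\alpha_0)(\beta_1-\beta_0)\sigma. \tag{1}$$
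Every garbling of $T$ is a table of $T\otimes S$ for some finite pair $S$ with independent components.

For a finite pair, let $z_-(S)$ and $z_+(S)$ be the smallest and largest *cell ratio* $\mathbb P(X=x,Y=y)/(\mathbb P(X=x)\mathbb P(Y=y))$. They are multiplicative under $\otimes$. Every cell ratio of a table of $S$, or of a garbling of such a table, is a weighted average of cell ratios of $S$.

### A.1 Proofs for the Results in Sections 4 and 5

**Proof of Proposition 4.1.** The cell ratios of a table are
$$1+\frac{\sigma}{pq},\qquad 1+\frac{\sigma}{(1-p)(1-q)},\qquad 1-\frac{\sigma}{p(1-q)},\qquad 1-\frac{\sigma}{(1-p)q}.$$
Hence
$$z_-(T)=1-|C(T)|,\qquad z_+(T)=1+|L(T)|. \tag{2}$$
It follows that $1-C^*$ and $1+L^*$ are the infimum $\psi'$ and the supremum $\psi^*$ of $\mathbb P(A\cap B)/(\mathbb P(A)\mathbb P(B))$. For finite pairs these equal $z_-$ and $z_+$, which are multiplicative. For arbitrary pairs, multiplicativity is Theorem 5.1(f) and (g) of Bradley (2005).

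For the first identity, put $\rho=\max\{TC^*(S_1),TC^*(S_2)\}$. The tables of each factor are tables of the product, so only the upper bound needs proof. It is clear for $\rho\in\{0,1\}$, so let $0<\rho<1$. Extend $\Gamma_\rho$ continuously to $[0,1]^2$.

Let $\{(X_1,X_2)\in A\}$ and $\{(Y_1,Y_2)\in B\}$ be events of the product. Set
$$\alpha(x)=\mathbb P((X_1,x)\in A),\qquad\beta(y)=\mathbb P((Y_1,y)\in B).$$
Let $(Z,W)=N_\rho$ be independent of $S_2$. Conditioning on $S_2$ and using $TC^*(S_1)\le\rho$, we bound the joint probability of the two events by
$$\mathbb E\,\Gamma_\rho(\alpha(X_2),\beta(Y_2))=\mathbb P\big(\Phi(Z)\le\alpha(X_2),\ \Phi(W)\le\beta(Y_2)\big).$$
The events on the right belong to $N_\rho\otimes S_2$ and have the original marginal probabilities. The same argument in the second factor gives events of $N_\rho\otimes N_\rho$ with the same marginals and a joint probability at least as large. By Lemma A.1, this probability is at most $\Gamma_\rho(p,q)$. ∎

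**Proof of Theorem 4.3.** If $\delta=h\circ TC$, then $\delta^*=h\circ TC^*$. So 1 implies 2 by Proposition 4.1. Clearly 2 implies 3. Statement 3 implies 4 because the sums are functions of the components of $S\otimes S$.

Assume 4, and let $(X,Y)$ have correlation $\rho$. After changing the sign of $Y$, we may take $\rho\ge0$. By iteration, the sums of $2^n$ copies have $\delta^*$ at most $\delta^*(X,Y)$. Lemma A.2 and continuity give
$$\delta(p,q,\Gamma_\rho(p,q))\le\delta^*(X,Y)\qquad\text{for all }p,q.$$
By Lemma A.1 and (D), the supremum of the left side is $\delta^*(N_\rho)$. For $\rho\in\{0,1\}$ this is immediate. Thus 5 holds.

Assume 5. For $t>0$ put $K_t=\{T:|\delta(T)|\le t\}$. This set is closed and complement invariant, and contains all independent tables. It satisfies condition (a) of Lemma A.5 by (B), (D) and continuity. It satisfies condition (b) by statement 5. Hence each $K_t$ equals some $\mathcal D_\rho$.

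Two tables with the same $|TC|$ therefore lie in the same sets $K_t$ and have the same $|\delta|$. Since $\delta$ and $TC$ both have the sign of $\sigma$, we get $\delta=h\circ TC$ with $h(s)=\delta(U_s)$. This function is continuous, odd and strictly increasing. ∎

**Proof of Theorem 4.2.** Sufficiency is Proposition 4.1. The statement on proper measures follows from the first statement because no rescaling of $L$ is attainable. It remains to classify a regular $\delta$ with a composition rule $F$.

Put $\omega=\sup|\delta|\in(0,\infty]$ and $J=[0,\omega)$. The full tables form a dense connected subset of $\mathcal D$, and by (D) none of them attains $\omega$. So the values of $|\delta|$ on full tables are exactly $J$. Since products of full pairs are full, $F$ maps $J\times J$ into $J$.

*Step 1: Properties of $F$ on $J\times J$.* The definition shows that $F$ is commutative and associative, with $F(s,t)\ge\max(s,t)$ and $F(0,0)=0$.

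Given $t\in J$, choose a full table with $\delta=t$. For $s\in[0,t]$, let $T_s$ be the table with the same marginals and $\delta(T_s)=s$. It depends continuously on $s$. Hence $F(s,s')=\delta^*(T_s\otimes T_{s'})$ is a maximum of finitely many continuous functions, and $F$ is continuous.

The next two arguments are standard for continuous semigroups on an interval (Mostert and Shields, 1957). The function $g(t)=F(t,0)$ is continuous, with $g(0)=0$ and $g(t)\ge t$, so it maps $J$ onto $J$. Associativity gives $g\circ g=g$. Therefore
$$F(t,0)=t. \tag{3}$$
In particular, garbling a full table cannot increase $|\delta|$.

If $s\le s'$, the intermediate value theorem gives $u\in[0,s']$ with $F(s,u)=s'$. Then $F(s',t)=F(F(s,t),u)\ge F(s,t)$. So $F$ is nondecreasing in each argument.

*Step 2: The set $E=\{t\in(0,\omega):F(t,t)=t\}$ is empty or equals $(0,\omega)$.* It is closed in $(0,\omega)$, so we show that it is open.

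Let $t\in E$ and $K_t=\{|\delta|\le t\}$. If $S$ is finite and $\delta^*(S)\le t$, monotonicity of $F$ gives $\delta^*(S^{\otimes 2^n})\le t$ for all $n$. By Lemma A.2, $K_t$ satisfies condition (b) of Lemma A.5. The other conditions hold as in the previous proof. Hence $K_t=\mathcal D_\rho$ for some $\rho$. Since $0<t<\omega$, we have $0<\rho<1$, and continuity gives $\delta(U_\rho)=t$.

Realize $U_\rho\otimes U_\rho$ through the signs of the coordinates of $N_\rho\otimes N_\rho$. Its events are then unions of quadrants of $\mathbb R^2$. Such a union is a half-plane only if it depends on a single coordinate. By the equality case of Lemma A.1, two events therefore have $|TC|<\rho$ unless both depend on the same single factor. By (D), all these other pairs of events have $|\delta|<t$.

There are finitely many of them. By continuity, they still have $|\delta|<\delta(U_s)$ in $U_s\otimes U_s$ when $s$ is near $\rho$. Hence
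$$\delta^*(U_s\otimes U_s)=\delta(U_s)\qquad\text{for }s\text{ near }\rho.$$
The values $\delta(U_s)$ cover a neighborhood of $t$, so $E$ is open.

If $E=(0,\omega)$, then $\delta$ is replication invariant, the levels $0$ and $\omega$ being trivial. By Theorem 4.3 it is a rescaling of $TC$.

From now on let $E$ be empty. Then
$$F(t,s)>t\qquad\text{for all }s,t\in(0,\omega). \tag{4}$$
Indeed, suppose $F(t,s)=t$, and define $s_0=s$ and $s_{n+1}=F(s_n,s_n)$. Associativity gives $F(t,s_n)=t$, so $s_n\le t$. The sequence is nondecreasing, and its limit lies in $E$, a contradiction.

*Step 3: Halving.* To *halve* an event is to intersect it with the success of a new independent fair coin. We claim the following for every full dependent table $(A,B)$. There are $A'\in\{A,\overline A\}$ and $B'\in\{B,\overline B\}$ such that halving both, with separate coins, leaves $|\delta|$ unchanged.

Let $(X,Y)$ be the indicators of the table $T$, and put $t=|\delta(T)|$. Let $(\xi,\xi')$ have law $U_s$, independently of $(X,Y)$. By (4), for every $s\in(0,1)$ there are Boolean functions $f(X,\xi)$ and $g(Y,\xi')$ whose table has $|\delta|>t$. There are finitely many choices, so one choice $(f,g)$ works along a sequence $s\downarrow0$.

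Both functions depend on their second argument. Otherwise their joint law would not depend on $s$, and evaluating at $s=0$ would contradict (3).

At $s=0$, continuity and (3) show that their table has $|\delta|=t>0$. So neither function is a function of its coin alone or a parity of its two arguments, since either would make the table independent. Every remaining Boolean function of two bits is the indicator of one point of $\{0,1\}^2$, or the complement of such an indicator. The claim follows from (E′).

*Step 4: A formula for $|\delta|$.* Fix $z>0$. The table $(p,q,zpq)$ is full for small $p,q$. Decreasing $p$ or $q$ is a garbling, so
$$k(z):=\lim_{p,q\to0}|\delta(p,q,zpq)|$$
exists. It is the infimum of $|\delta|$ over the full tables of this form. By (B) and (D), $k(1)=0$, and $k$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. We show that every full table satisfies
$$|\delta(T)|=\max\{k(z_-(T)),\,k(z_+(T))\}. \tag{5}$$

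The inequality "$\ge$" follows from the definition of $k$ and (E′). For the converse, let $T=(A_0,B_0)$ be dependent with $|\delta(T)|=t$. Iterating Step 3 gives full tables $(A_n,B_n)$ with $|\delta|=t$. Here $A_{n+1}$ is obtained by halving $A_n$ or $\overline{A_n}$, and likewise for $B_{n+1}$.

Suppose that $\overline{A_n}$ is chosen infinitely often. We have $\mathbb P(A_n)\le1/2$ for $n\ge1$, so $\mathbb P(A_{n+1})\in[1/4,1/2]$ at each such step. Moreover,
$$|\operatorname{Cov}(A_n,B_0)|=2^{-n}|\operatorname{Cov}(A_0,B_0)|.$$
A subsequence of the tables $(A_n,B_0)$ thus converges in $\mathcal D$ to an independent table, and $\delta$ tends to zero along it. But $(A_n,B_n)$ is a garbling of $(A_n,B_0)$, so $|\delta(A_n,B_0)|\ge t$. This is a contradiction. The same argument applies to $B_n$.

Hence, from some index on, $A_n$ and $B_n$ themselves are halved. Their probabilities tend to zero, while the ratio $z=\mathbb P(A_n\cap B_n)/(\mathbb P(A_n)\mathbb P(B_n))$ stays constant. Therefore $t=k(z)$. Since $(A_n,B_n)$ is a garbling of $T$, we have $z_-(T)\le z\le z_+(T)$. The monotonicity of $k$ now proves (5).

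Maximizing (5) over dichotomizations gives, for every full finite pair,
$$\delta^*(S)=\max\{k(z_-(S)),\,k(z_+(S))\}. \tag{6}$$

*Step 5: The function $k$ vanishes on one side of 1.* Otherwise there are $z_1<1<z_2$ with $k(z_1)>0$ and $k(z_2)>0$. By monotonicity, we may take both to be continuity points of $k$.

Let $T_i=(p,p,z_ip^2)$ and let $p\to0$. Then $|\delta(T_i)|\to k(z_i)$. One cell ratio of $T_i$ is $z_i$, and the other three tend to 1. Hence $z_-(T_1\otimes T_2)\to z_1$ and $z_+(T_1\otimes T_2)\to z_2$. By (6) and continuity of $F$,
$$F(k(z_1),k(z_2))=\max\{k(z_1),k(z_2)\},$$
which contradicts (4).

If $k$ vanishes on $[1,\infty)$, then (2) and (5) give $|\delta|=k(1-|C|)$ on full tables. There $\delta=h\circ C$ with $h(s)=\delta(\tfrac12,\tfrac12,\tfrac{1+s}4)$.

If $k$ vanishes on $(0,1]$, then $\delta=h\circ L$ on full tables, with $h(s)=\operatorname{sgn}(s)\,k(1+|s|)$. On any bounded interval of values $s\ge0$, we have $h(s)=\delta(p,p,(1+s)p^2)$ for a fixed small $p$.

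In both cases $h$ is continuous, odd and strictly increasing, and the identity extends to $\mathcal D$ by continuity. ∎

**Proof of Theorem 4.4.** The displayed bounds say that $TC^*(S)\le\rho$. They are preserved under products by Proposition 4.1.

Conversely, let $\mathcal S$ be preserved under $S\mapsto S\otimes S$. Remove from $K$ every table that has a complemented version outside $K$. This does not change $\mathcal S$. The new set $K$ is nonempty, closed and complement invariant, and each of its tables belongs to $\mathcal S$.

If $S\in\mathcal S$, then $S^{\otimes n}\in\mathcal S$ for every $n$, because its tables are tables of $S^{\otimes2^n}$. Lemma A.2 gives condition (b) of Lemma A.5.

Next, $K$ contains all garblings of each $T\in K$. In $T^{\otimes(2n+1)}$, the blocks $(X_2,\dots,X_{n+1})$ and $(Y_{n+2},\dots,Y_{2n+1})$ are independent of each other and of $(X_1,Y_1)$. Their largest atoms tend to zero, so they can approximate any two independent randomizations. The claim follows because $K$ is closed. In particular, $K$ contains all independent tables.

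Finally, let $T\in K$ have marginals $p,q$ and covariance $\sigma\ne0$, and let $0<\theta<1$. For $(p',q',\sigma')$ near $(p,q,\theta\sigma)$, put $w=\sqrt{\sigma'/\sigma}$ and
$$\alpha_0=p'-wp,\qquad\alpha_1=\alpha_0+w,\qquad\beta_0=q'-wq,\qquad\beta_1=\beta_0+w.$$
These numbers lie in $(0,1)$ at $(p,q,\theta\sigma)$, and hence nearby. By (1), they define a garbling with marginals $p',q'$ and covariance $\sigma'$. This is condition (a) of Lemma A.5, and so $K=\mathcal D_\rho$ for some $\rho$. ∎

**Proof of Proposition 4.5.** Symmetry, the range, and statements 1 and 2 follow from the definition. In each situation of statement 3 there are two perfectly dependent events with probabilities in $(0,1)$. Statement 4 follows from Lemma A.1 and the definition of $TC$.

For statement 5, let $f(X)$ and $g(Y)$ be square integrable with correlation $s$. By Proposition 4.1, $TC^*(S)=TC^*(S^{\otimes n})$ for all $n$. Lemma A.2, applied to $(f(X),g(Y))$, then gives $TC^*(S)\ge s$. ∎

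**Proof of Corollary 4.6.** For $0<\rho<1$, the ratio of the density of $N_\rho$ to the product of its marginals is continuous. It tends to $\infty$ along the diagonal and to $0$ along the antidiagonal. Thus $C^*(N_\rho)=1$ and $L^*(N_\rho)=\infty$. For a rescaling of $C$ or $L$, the value $\delta^*(N_\rho)$ is therefore constant on $(0,1)$.

By Theorem 4.2, $\delta=h\circ TC$, and $h(\rho)=\delta^*(N_\rho)=\rho$ for $\rho\ge0$. The converse follows from Propositions 4.1 and 4.5. ∎

**Proof of Corollary 4.7.** The ordering axiom gives $\Delta(S)\ge\delta^*(S)$. Let $S'$ be the independent product of the finitely many tables in $\mathcal T(S)$. Then $\mathcal T(S)\subseteq\mathcal T(S')$, so $\Delta(S)\le\Delta(S')=\delta^*(S)$. Hence $\Delta=\delta^*$, and Theorem 4.3 applies. ∎

**Proof of Corollary 5.1.** Fix $p=q=1/4$, so that $m^+\ne m^-$. For a measure $\sigma/n(p,q)$, two tables with these marginals have equal modulus only if they have equal $|\sigma|$.

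A rescaling of $TC$ or $C$ has equal modulus at $\sigma=m^+$ and $\sigma=-m^-$. A rescaling of $L$ has equal modulus at $\sigma=sm^-$ and $\sigma=-sm^+$ for small $s>0$. Theorem 4.2 proves the first claim.

A regular function of the odds ratio is a rescaling of $Q$, as its restriction to $p=q=1/2$ shows. By Lemma A.3, the odds ratio is unbounded on the tables with $TC=1/2$, so $Q$ is not a rescaling of $TC$. The tables $(\frac12,\frac12,\frac13)$ and $(\frac14,\frac14,\frac18)$ both have $C=1/3$, but have odds ratios 4 and 5. So $Q$ is not a rescaling of $C$. Being attainable, it is not a rescaling of $L$ either. ∎

**Proof of Corollary 5.2.** The claims for $C^*$ and $TC^*$ follow from Proposition 4.1. For $Q^*$, choose two events of $S$ whose indicators have correlation $\rho>0$. If $\rho=1$, there is nothing to prove. Otherwise, Lemma A.2 gives
$$\liminf_n Q^*(S^{\otimes n})\ge Q(p,q,\Gamma_\rho(p,q))\qquad\text{for all }p,q.$$
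By Lemma A.3, the supremum of the right side is 1. ∎

### A.2 Additional Lemmas

Let $\gamma_d$ be the standard normal distribution on $\mathbb R^d$, and let $f_\rho$ be the density of $N_\rho$. We use the identity of Plackett (1954),
$$\frac{\partial}{\partial\rho}\Gamma_\rho(\Phi(a),\Phi(b))=f_\rho(a,b),\qquad|\rho|<1. \tag{7}$$

**Lemma A.1 (Borell; Mossel and Neeman).** *Let $0<\rho<1$ and $(Z,W)=N_\rho^{\otimes d}$.*

1. *If $A,B\subseteq\mathbb R^d$ are Borel sets with $\gamma_d$-measures $p,q\in(0,1)$, then $\mathbb P(Z\in A,W\in B)\le\Gamma_\rho(p,q)$. Equality holds only if, up to null sets, $A=\{\langle e,x\rangle\le a\}$ and $B=\{\langle e,x\rangle\le b\}$ for a common unit vector $e$.*
2. *Let $d=1$, and let $\alpha,\beta:\mathbb R\to[0,1]$ have $\gamma_1$-means $p,q\in(0,1)$. If $\mathbb E\,\alpha(Z)\beta(W)=\Gamma_\rho(p,q)$, then $\alpha$ and $\beta$ are almost everywhere indicators of half-lines with the same orientation.*

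*Proof.* The inequality in statement 1 is due to Borell (1985). See Theorems 1.1 and 1.3 of Mossel and Neeman (2015) for the inequality and its equality case.

For statement 2, apply statement 1 in $\mathbb R^3$ to
$$A=\{x:\Phi(x_2)\le\alpha(x_1)\},\qquad B=\{x:\Phi(x_3)\le\beta(x_1)\}.$$
These sets have measures $p,q$ and joint probability $\mathbb E\,\alpha(Z_1)\beta(W_1)$. So they are half-spaces with a common normal $e$. Since $A$ does not depend on $x_3$ and $B$ does not depend on $x_2$, we get $e=(\pm1,0,0)$. ∎

**Lemma A.2 (Gaussian Tables as Limits).** *Let $(X_i,Y_i)$ be independent copies of a square-integrable real-valued pair with correlation $\rho$. For all $p,q\in(0,1)$, there are tables of $(\sum_{i\le n}X_i,\sum_{i\le n}Y_i)$ that converge to $(p,q,\Gamma_\rho(p,q))$ as $n\to\infty$.*

*Proof.* Threshold the standardized sums at $\Phi^{-1}(p)$ and $\Phi^{-1}(q)$, and apply the bivariate central limit theorem. The boundary of the quadrant is a null set for the limit, because its marginals are continuous. ∎

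**Lemma A.3 (Growth of the Gaussian Odds Ratio).** *Let $\zeta=(a,b)\in\mathbb R^2$, and let $\ell_\zeta(\tau)$ be the log odds ratio of the table with marginals $\Phi(a),\Phi(b)$ and $TC=\tau$. Then $\ell_\zeta'(\tau)\ge|\zeta|/6$ for all $|\tau|<1$.*

*Proof.* By (7), $\ell'_\zeta(\tau)$ equals $f_\tau(\zeta)$ times the sum of the reciprocals of the four cell probabilities. We may assume $\zeta\ne0$. It suffices to find a cell of probability at most $6f_\tau(\zeta)/|\zeta|$.

The covariance matrix $\Sigma$ of $N_\tau$ has eigenvalues in $(0,2)$. So $w=\Sigma^{-1}\zeta$ satisfies $\max_i|w_i|\ge|\zeta|/\sqrt8$, and
$$f_\tau(\zeta+x)\le f_\tau(\zeta)\exp\big(-\langle w,x\rangle-|x|^2/4\big).$$
Integrate over a quadrant on which $w_1x_1\ge0$ and $w_2x_2\ge0$. Use the linear term in the coordinate with larger $|w_i|$, and the quadratic term in the other. The corresponding cell has probability at most
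$$\frac{\sqrt\pi\,f_\tau(\zeta)}{\max_i|w_i|}\le\frac{\sqrt{8\pi}\,f_\tau(\zeta)}{|\zeta|}\le\frac{6f_\tau(\zeta)}{|\zeta|}.\qquad∎$$

**Lemma A.4 (Local Slack Increases Correlation).** *Let $0<\rho<1$. Let $K\supseteq\mathcal D_\rho$ be complement invariant, and suppose that its interior contains a table with $TC=\rho$. Then there is a finite real-valued pair $S$ with $\mathcal T(S)\subseteq K$ and correlation strictly larger than $\rho$.*

*Proof.* Write $T(a,b)$ for the table with marginals $\Phi(a),\Phi(b)$ and $TC=\rho$. Choose $a_0,b_0$ and $\kappa>0$ such that $T(a,b)$ is in the interior of $K$ whenever $|a-a_0|\le\kappa$ and $|b-b_0|\le\kappa$. Define
$$u(x)=\kappa^{-2}\operatorname{sgn}(x-a_0)\,\mathbf 1\{|x-a_0|\le\kappa\},$$
and define $v$ in the same way with $b_0$. Then $\int u=\int v=0$ and $\int xu(x)\,dx=\int yv(y)\,dy=1$. Put
$$g_\varepsilon(x,y)=f_{\rho-\varepsilon}(x,y)+2\varepsilon\,u(x)v(y).$$
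Since $u$ and $v$ are bounded with compact support, there is $M>0$ with $2|u(x)v(y)|\le Mf_\tau(x,y)$ for all $x,y$ and all $\tau\in[\rho/2,\rho]$. For $0<\varepsilon\le\min\{\rho/2,1/(2M)\}$ we thus have
$$(1-M\varepsilon)f_{\rho-\varepsilon}\le g_\varepsilon\le(1+M\varepsilon)f_{\rho-\varepsilon}. \tag{8}$$
So $g_\varepsilon$ is a density with standard normal marginals and correlation $\rho+\varepsilon$.

We claim that, for some $\varepsilon$, all tables of $g_\varepsilon$ lie in $K$. This suffices. Rounding both variables to a fine and wide finite grid creates no new tables and keeps the correlation above $\rho$.

Suppose that the claim fails. Then there are $\varepsilon_n\downarrow0$ and Borel sets $A_n,B_n\subseteq\mathbb R$ whose table $(p_n,q_n,r_n)$ under $g_{\varepsilon_n}$ lies outside $K$. Since $K\supseteq\mathcal D_\rho$, we may assume that $r_n>\Gamma_\rho(p_n,q_n)$, after complementing $B_n$ if necessary. Let $r_n'$ be the probability of $A_n\times B_n$ under $f_{\rho-\varepsilon_n}$. Lemma A.1 gives
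$$r_n'\le\Gamma_{\rho-\varepsilon_n}(p_n,q_n)<\Gamma_\rho(p_n,q_n)<r_n=r_n'+2\varepsilon_n\int_{A_n}u\int_{B_n}v. \tag{9}$$

*Step 1: The marginals stay away from 0 and 1.* Put $\zeta_n=(\Phi^{-1}(p_n),\Phi^{-1}(q_n))$. For fixed marginals, the odds ratio increases with the joint probability. Applying (8) to each of the four cells and using (9), we obtain
$$\ell_{\zeta_n}(\rho)<\log OR(p_n,q_n,r_n)\le\ell_{\zeta_n}(\rho-\varepsilon_n)+2\log\frac{1+M\varepsilon_n}{1-M\varepsilon_n}.$$
The last term is at most $6M\varepsilon_n$. By Lemma A.3,
$$\ell_{\zeta_n}(\rho)-\ell_{\zeta_n}(\rho-\varepsilon_n)\ge\varepsilon_n|\zeta_n|/6.$$
Hence $|\zeta_n|\le36M$. Pass to a subsequence with $\zeta_n\to(a,b)$, and put $p=\Phi(a)$ and $q=\Phi(b)$.

By (9), both $r_n$ and $r_n'$ tend to $\Gamma_\rho(p,q)$. By (7) and (9),
$$\liminf_n\ 2\int_{A_n}u\int_{B_n}v\ \ge\ f_\rho(a,b)>0. \tag{10}$$

*Step 2: The sets converge to half-lines.* Along a further subsequence, $\mathbf 1_{A_n}\to\alpha$ and $\mathbf 1_{B_n}\to\beta$ weakly in $L^2(\gamma_1)$. The limits take values in $[0,1]$ and have means $p$ and $q$. The bounded functions $\mathbf 1_{A_n}(x)\mathbf 1_{B_n}(y)$ then converge weakly in $L^2(\gamma_2)$ to $\alpha(x)\beta(y)$, as testing against product functions shows.

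Now $f_\rho/f_0\in L^2(\gamma_2)$, and $f_{\rho-\varepsilon_n}\to f_\rho$ in $L^1(\mathbb R^2)$. Therefore
$$\iint\alpha(x)\beta(y)f_\rho(x,y)\,dx\,dy=\lim_n r_n'=\Gamma_\rho(p,q).$$
By Lemma A.1, $\alpha$ and $\beta$ are indicators of half-lines with the same orientation.

If these are upper half-lines, complement both $A_n$ and $B_n$. This replaces $(a,b)$ by $(-a,-b)$, preserves (9) and (10), and keeps the tables outside $K$. We may thus assume that $\alpha=\mathbf 1_{(-\infty,a]}$ and $\beta=\mathbf 1_{(-\infty,b]}$.

*Step 3: The thresholds lie where $K$ has slack.* Weak convergence and (10) give
$$\int_{-\infty}^a u\ \int_{-\infty}^b v>0.$$
The first integral vanishes unless $|a-a_0|<\kappa$, and the second vanishes unless $|b-b_0|<\kappa$. Hence $T(a,b)$ is in the interior of $K$. But the tables $(p_n,q_n,r_n)$ lie outside $K$ and converge to $T(a,b)$, a contradiction. ∎

**Lemma A.5 (Level Sets).** *Let $K\subseteq\mathcal D$ be closed and complement invariant, and let it contain all independent tables. Assume:*

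- *(a) If $(p,q,pq+\sigma)\in K$ with $\sigma\ne0$, then $(p,q,pq+\theta\sigma)$ is in the interior of $K$ for all $\theta\in(0,1)$.*
- *(b) If a finite real-valued pair has correlation $s>0$ and all its tables lie in $K$, then $(p,q,\Gamma_s(p,q))\in K$ for all $p,q$.*

*Then $K=\mathcal D_\rho$ for some $\rho\in[0,1]$.*

*Proof.* By (a) and complement invariance, the conclusion of (b) implies $\mathcal D_s\subseteq K$. Since $K$ is closed and contains $\mathcal D_0$, there is a largest $\rho\in[0,1]$ with $\mathcal D_\rho\subseteq K$.

Suppose that some $T\in K$ lies outside $\mathcal D_\rho$. Then $\rho<1$, and after complementing we may assume $TC(T)>\rho$. The indicators of $T$ are positively correlated, so (b) gives $\rho>0$. By (a), the table with the marginals of $T$ and $TC=\rho$ is in the interior of $K$.

Lemma A.4 now yields a finite real-valued pair with all tables in $K$ and correlation $s>\rho$. By (b), $\mathcal D_s\subseteq K$, which contradicts the maximality of $\rho$. ∎
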